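# Lower bounds in polylogarithmic dimension for coordinate-free descent methods with small-dimensional relaxation oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical lower bounds for accelerated methods need a dimension at least as large as the number of iterations. On quadratics this cannot be avoided, because conjugate gradients terminate. We show that short recurrences lose this advantage on non-quadratic functions. We consider deterministic methods that store $m$ vectors, may minimize exactly over subspaces of their span, and compute their coefficients arbitrarily from function values and inner products. For every such method that satisfies a mild descent condition, we construct a function with condition number $\kappa$ in dimension $O(m\log\kappa\,\log(m\kappa))$ on which the relative error is at least $(1-O(\kappa^{-1/2}))^t$ at every step $t$. Similarly, the bound $\Omega(LR^2/N^2)$ holds in dimension $O(m\log N\log(mN))$. For a finite number of steps, the descent condition can be dropped if the oracle may make relative errors of size $\delta$, which enters the dimension only through $\log(1/\delta)$. Finally, if the Hessian is bounded by a matrix with eigenvalues $i^{-\alpha}$, the optimal rate of these descent methods in large dimension is $m^{-\alpha}N^{-2}$ up to logarithms, for $3\le m\le N$.

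**Keywords:** lower complexity bounds, line search, subspace minimization, limited memory, conjugate gradients, convex optimization

**AMS classification:** 90C25, 90C60, 68Q25

## 1. Introduction

A small-dimensional relaxation oracle (sDR-oracle) minimizes the objective exactly over a line, a plane or another small subspace. Nesterov, Gasnikov, Guminov and Dvurechensky [1] use it to build the parameter-free accelerated method AGMsDR. They recall that the oracle cannot improve the worst-case rate, and they motivate it by its ability to adapt to curvature, with conjugate gradients as the model.

These two facts concern different regimes. The lower bound $\Omega(LR^2/N^2)$ is proved when the dimension $n$ is at least of order $N$, and the linear rate $1-O(\kappa^{-1/2})$ is shown to persist only in infinite dimension [2, 3]. In finite dimension, conjugate gradients minimize a quadratic with $J$ distinct eigenvalues in $J$ steps, using three vectors and a line search [4]. Nonlinear conjugate gradients, sequential subspace optimization [5] and L-BFGS [6] all try to carry this behaviour over to other functions. The classical bounds do not exclude a short recurrence that minimizes every smooth convex function in $O(n\log(1/\varepsilon))$ steps.

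In this paper we exclude it for a large class of methods. A method in the class is deterministic and stores $m$ vectors. It is also coordinate-free: it sees vectors only through their inner products. It may remember any number of scalars and process them in any way. With an exact oracle we also require a descent condition. For the following statements it is enough that, on quadratics, every $m$ or more consecutive oracle calls reduce the residual by the factor $1-1/\kappa$.

- In dimension $O(m\log\kappa\,\log(m\kappa))$ there is a single function with condition number $\kappa$ on which $\|x_t-x_*\|\ge(1-O(\kappa^{-1/2}))^t\|x_0-x_*\|$ for **all** $t$ (Theorem 2).
- In dimension $O(m\log N\log(mN))$ there is an $L$-smooth convex function on which the residual after $N$ steps is at least $LR^2/(64(N+1)^2)$ (Theorem 3). For fixed $m$, this extends the classical bound from $N=O(n)$ to $N=\exp(\Omega(\sqrt n))$.
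- For the first $N$ steps, both bounds hold without the descent condition if the oracle may make adversarial relative errors of size $\delta$. The dimension is then $O(m\log\kappa\,\log(\kappa N/\delta))$, where $\kappa$ is of order $N^2$ in the convex case (Theorem 4).

The hard function depends on the method. Its Hessian can be kept within one percent of a fixed matrix with $O(\log\kappa)$ distinct eigenvalues. The dependence on memory is optimal up to logarithms, since relaxation over the span of all previous gradients stores $n$ vectors and terminates in $n$ steps. We also determine what intermediate memory is worth when the Hessian is bounded by a matrix with polynomially decaying spectrum (Theorem 5).

All the lower bounds come from one result, Theorem 1. It takes a run of a method on an infinite-dimensional quadratic, provided the run does not return too close to its old points. It then reproduces this run exactly on a convex function of few variables.

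**Related work.** Sharp lower bounds in high dimension are given in [8, 11]. Subspace minimization is analyzed in [5, 7] and more recently in [9, 10]. In the lower bound of [10] the dimension again grows with the number of calls. The closest earlier results are those of Arjevani, Shalev-Shwartz and Shamir [12] and of Arjevani and Shamir [13]. Their bounds hold in fixed dimension, but the coefficients of the method must be chosen without looking at the objective, which excludes line search. Counterexamples for individual methods can be found in [2, 14].

A different line of work bounds the number of stored bits [15]. That model allows access to coordinates and is not comparable with ours. The bounds for minimization in [16, 17] concern non-smooth functions and are polynomial in the dimension. Blanchard [18] obtains bounds polynomial in $1/\varepsilon$ for a separation oracle that may change with time.

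Our construction has several antecedents. Greenbaum [20] showed that perturbed conjugate gradient recurrences behave like exact ones for a larger matrix with clustered eigenvalues. Theorem 1 goes in the opposite direction, for general methods and with perturbations that come from a fixed convex function. Knyazev and Lashuk [21] slow down conjugate gradients by an adversarial variable preconditioner. Objectives with several well-conditioned scales are studied in [22]. The proof uses the dilation of a contraction [23], exponential weights in the manner of Combes and Thomas [24], and random embeddings in the manner of Johnson and Lindenstrauss [25].

The paper is organized as follows. Section 2 defines the class of methods. Section 3 proves the reduction to small dimension, and Section 4 derives the lower bounds. Section 5 treats objectives with a given curvature bound.

**Notation.** All spaces are real Hilbert spaces. The starting point is $x_0=0$, a minimizer is $x_*$, and $R=\|x_0-x_*\|$. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\kappa=L/\mu$. A *quadratic with spectrum in* $[\mu,L]$ is a function
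$$F(x)=\tfrac12\langle H(x-x_*),x-x_*\rangle,\qquad H=H^*,\quad \mu I\preceq H\preceq LI.$$
For functions with Lipschitz gradient on $\mathbb R^n$, inequalities for $\nabla^2f$ are understood almost everywhere. The letter $c$ denotes sufficiently large absolute constants.

## 2. Methods with bounded memory

We consider the problem $f(x)\to\min$ and methods of the following form.

> **Algorithm 1.** General coordinate-free method with memory $m$
>
> 1. Set $v_1=\dots=v_m=0$ and start an empty record.
> 2. **for** $t\ge0$ **do**
> 3. Using the record, choose a nonempty polyhedron $P_t\subseteq\mathbb R^m$. Put $X_t=\{\sum_i\beta_iv_i:\beta\in P_t\}$.
> 4. Call the oracle: $x_t=\arg\min_{x\in X_t}f(x)$ and $g_t=\nabla f(x_t)$.
> 5. Append $f(x_t)$ and the Gram matrix of $v_1,\dots,v_m,x_t,g_t$ to the record.
> 6. Replace $v_1,\dots,v_m$ by linear combinations of these $m+2$ vectors, with coefficients determined by the record.
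> 7. **end for**

A *method with memory $m$* is a deterministic rule for steps 3 and 6, defined for all records. The rule may depend on $n$, $L$, $\mu$ and the number of steps. Once it is fixed, it can be run in any Hilbert space. If $P_t$ is a point, step 4 is the usual first-order oracle. Segments and rays give exact line searches, and subspaces give the sDR-oracle.

We say that a method is a *$\theta$-descent method on $[\mu,L]$*, where $\theta\in(0,1)$, if on every quadratic $F$ with spectrum in $[\mu,L]$
$$F(x_l)\le(1-\theta)F(x_k)\qquad\text{whenever } l-k\ge m. \tag{1}$$
Only the behaviour on quadratics is restricted, and only $\log(1/\theta)$ will enter our bounds.

Suppose that a method never increases $F$, and that among any $m$ consecutive steps one is at least as good as a gradient step with step size $1/L$. Then (1) holds with $\theta=1/\kappa$. This covers the following methods.

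- AGMsDR and its strongly convex version [1] in the Euclidean set-up, with $m=3$.
- Methods that minimize over an affine subspace through the current point, spanned by stored directions that include the current gradient [5].
- The standard nonlinear conjugate gradient methods with exact line search, with or without restarts.
- L-BFGS with a scalar initial matrix and exact line search, where $m$ is twice the number of pairs plus a constant.

The last two families reduce to conjugate gradients on quadratics [6].

## 3. Reduction to small dimension

The method remembers only a small subspace at any time. We embed this subspace isometrically into $\mathbb R^d$ and reuse the directions that the method has forgotten. The difficulty is that all the embedded gradients, old and new, must belong to one convex function. For this we need forgetting to commute approximately with the Hessian. We therefore forget a vector at a rate that grows exponentially with its Krylov depth over the stored subspace.

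### 3.1. Gradual forgetting

In this subsection and the next, $W$ is a self-adjoint operator with $\|W\|\le1$, and $r\ge1$ and $N\ge2$ are integers.

**Lemma 1.** *Let $V$ be a subspace of dimension at most $p$. There are commuting operators $0\preceq B,C,S\preceq I$, with $B$ invertible, such that $C^2+S^2=I$, $C$ is the identity on $V$, $\operatorname{rank}C\le pr$, and for all $v$*
$$\|Sv\|^2\le\|Bv\|^2\le\|Sv\|^2+4^{-r}\|v\|^2, \tag{2}$$
$$\|BWv\|\le4\|Bv\|,\qquad \|B^{-1}(CW-WC)v\|\le4\|Bv\|. \tag{3}$$

*Proof.* Let $K^i=V+WV+\dots+W^iV$. Denote by $\Pi_0$ the orthogonal projector onto $V$, by $\Pi_i$ the projector onto $K^i\ominus K^{i-1}$ for $1\le i<r$, and by $\Pi_r$ the projector onto $(K^{r-1})^\perp$. Since $W$ is self-adjoint and $WK^i\subseteq K^{i+1}$, we have $\Pi_iW\Pi_j=0$ for $|i-j|\ge2$. Put $\beta_i=2^{i-r}$ and
$$B=\sum_{i=0}^r\beta_i\Pi_i,\qquad S=\sum_{i=1}^r\beta_i\Pi_i,\qquad C=(I-S^2)^{1/2}=\sum_{i=0}^r\gamma_i\Pi_i .$$
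Then $\gamma_0=1$ and $\gamma_r=0$, which gives the claims on $C$. Inequality (2) is immediate.

The operator $BWB^{-1}$ has three block diagonals, of norms at most $2$, $1$ and $1/2$. This gives the first inequality in (3). For the second, note that
$$0\le\gamma_i-\gamma_{i+1}\le1-\gamma_{i+1}\le\beta_{i+1}^2=2\beta_i\beta_{i+1}.$$
Hence $B^{-1}(CW-WC)B^{-1}$ has two nonzero block diagonals, each of norm at most $2$. ∎

Now fix subspaces $V_0,V_1,\dots$ of dimension at most $p$, and vectors $u_t\in V_t$ such that $w_t:=Wu_t\in V_t$. Let $B_t,C_t,S_t$ be the operators of Lemma 1 for $V_t$.

Fix a pair of indices with $0<l-k\le N$. Unless stated otherwise, sums over $t$ run from $k$ to $l-1$. We transport $u_k$ forward and $u_l$ backward:
$$a_k=u_k,\quad a_{t+1}=C_ta_t;\qquad b_l=u_l,\quad b_t=C_tb_{t+1}.$$
The product $\langle a_t,b_t\rangle$ does not depend on $t$. Put $\Delta^2=\|u_k\|^2+\|u_l\|^2-2\langle u_k,b_k\rangle$. Since $C_t^2+S_t^2=I$,
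$$\Delta^2=\|u_k-b_k\|^2+\sum_t\|S_tb_{t+1}\|^2=\|a_l-u_l\|^2+\sum_t\|S_ta_t\|^2. \tag{4}$$
Thus $\Delta$ is the distance that $u_k$ and $u_l$ would have if every forgotten component were sent in a new orthogonal direction. Define $a'_t$, $b'_t$ and $\Delta'$ in the same way from $w_k$ and $w_l$. Finally, put
$$E^2=\Delta^2+N4^{-r}\big(\|u_k\|^2+\|u_l\|^2\big).$$

**Lemma 2.** *We have*
$$\|u_l-u_k\|^2\le(N+1)\Delta^2,\qquad |\langle w_k,b_k\rangle-\langle u_k,b'_k\rangle|\le4E^2,\qquad \Delta'\le16E.$$

*Proof.* We have $u_l-u_k=(b_k-u_k)+\sum_t(I-C_t)b_{t+1}$ and $\|(I-C_t)v\|\le\|S_tv\|$. The first claim follows from (4) and the Cauchy–Schwarz inequality.

By (2) and (4), both $\sum_t\|B_ta_t\|^2$ and $\sum_t\|B_tb_{t+1}\|^2$ are at most $E^2$. Put $z_t=b'_t-Wb_t$. Then $z_l=0$, $\|z_t\|\le2\|u_l\|$, and
$$z_t=C_tz_{t+1}+h_t,\qquad h_t=(C_tW-WC_t)b_{t+1}.$$
By (3),
$$\sum_t\|h_t\|^2\le\sum_t\|B_t^{-1}h_t\|^2\le16E^2. \tag{5}$$
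The recurrence gives $\langle a_t,z_t\rangle=\langle a_{t+1},z_{t+1}\rangle+\langle a_t,h_t\rangle$. Therefore
$$|\langle u_k,z_k\rangle|=\Big|\sum_t\langle B_ta_t,B_t^{-1}h_t\rangle\Big|\le4E^2.$$
This is the second claim, because $\langle u_k,Wb_k\rangle=\langle w_k,b_k\rangle$.

For the third claim, put $Y^2=\|z_k\|^2+\sum_t\|S_tz_{t+1}\|^2$. Taking squared norms in the recurrence and summing, we obtain
$$Y^2=\sum_t\big(2\langle C_tz_{t+1},h_t\rangle+\|h_t\|^2\big).$$
By (2), $\sum_t\|B_tC_tz_{t+1}\|^2\le\sum_t\|B_tz_{t+1}\|^2\le Y^2+4E^2$. Together with (5) this gives $Y^2\le8E(Y+2E)+16E^2$, so $Y\le11E$. Substitute $b'_t=Wb_t+z_t$ into the first expression (4) for $\Delta'$. The triangle inequality, (2) and (3) yield
$$\Delta'\le\Big(\|W(u_k-b_k)\|^2+\sum_t\|S_tWb_{t+1}\|^2\Big)^{1/2}+Y\le\sqrt{17}\,E+11E\le16E.$$
∎

### 3.2. Random embedding

In a small space we cannot keep finding orthogonal directions, so we use random ones.

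**Lemma 3.** *Let $\xi_0,\dots,\xi_T$ be random vectors in $\mathbb R^d$, adapted to a filtration and having non-random norms. Put $\rho^2=\sum_{i=0}^T\|\xi_i\|^2$. Suppose that for $i\ge1$, given the past, $\xi_i$ is uniform on a centered sphere in a subspace of dimension at least $d/2$.*

*(i) If the vectors $y_i$ are predictable and $\|y_i\|\le\beta$, then for all $s>0$*
$$\mathbb P\Big(\Big|\sum_{i\ge1}\langle y_i,\xi_i\rangle\Big|>s\beta\rho\Big)\le2e^{-s^2d/4}.$$

*(ii) With probability at least $1-2e^{-d/96}$, every partial sum $\xi_0+\dots+\xi_j$ has squared norm at most $3\rho^2/2$, and the full sum has squared norm at least $\rho^2/2$.*

*Proof.* If $\xi$ is uniform on the unit sphere of $\mathbb R^{d'}$, then $\mathbb E\,e^{\langle y,\xi\rangle}\le e^{\|y\|^2/(2d')}$. Applying this conditionally and using the Chernoff bound gives (i).

For (ii), let $\Sigma_j=\xi_0+\dots+\xi_j$. Then
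$$\|\Sigma_j\|^2-\sum_{i\le j}\|\xi_i\|^2=2\sum_{i=1}^j\langle\Sigma_{i-1},\xi_i\rangle .$$
Stop this martingale when its absolute value first exceeds $\rho^2/2$. Up to and including that step, $\|\Sigma_{i-1}\|^2\le3\rho^2/2$. Now apply (i) to the stopped sum, with $\beta^2=3\rho^2/2$ and $s^2=1/24$. ∎

For vectors $\tilde u_t,\tilde w_t$ we write
$$\Omega_{kl}=\|\tilde w_l-\tilde w_k\|^2+\big|\langle\tilde w_k,\tilde u_l\rangle-\langle\tilde u_k,\tilde w_l\rangle\big|. \tag{6}$$

**Lemma 4.** *Let $d\ge c(pr+\log N)$ and $V_{-1}=\{0\}$. There are linear isometries $\iota_t:V_{t-1}+V_t\to\mathbb R^d$ with $\iota_{t+1}=\iota_t$ on $V_t$, such that the vectors $\tilde u_t=\iota_tu_t$ and $\tilde w_t=\iota_tw_t$ satisfy, whenever $0<l-k\le N$,*
$$\|u_l-u_k\|^2\le2(N+1)\|\tilde u_l-\tilde u_k\|^2, \tag{7}$$
$$\Omega_{kl}\le1000\Big(\|\tilde u_l-\tilde u_k\|^2+N4^{-r}\big(\|u_k\|^2+\|u_l\|^2\big)\Big). \tag{8}$$
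*The sequence $(V_t)$ may be finite or infinite.*

*Proof.* **Construction.** Let $K_t$ be the range of $C_t$, with $K_{-1}=\{0\}$, and put $Z_t=K_{t-1}+K_t$. Then $V_t\subseteq K_t$ and $\dim Z_t\le2pr\le d/2$. We define $\iota_t$ on all of $Z_t$.

Call two isometries $\iota:Z_t\to\mathbb R^d$ and $\iota':Z_{t+1}\to\mathbb R^d$ *linked* if
$$\langle\iota a,\iota'b\rangle=\langle a,C_tb\rangle\qquad\text{for all }a\in Z_t,\ b\in Z_{t+1}.$$
For a linked pair, $\iota'b-\iota C_tb$ is orthogonal to the range of $\iota$ and has norm $\|S_tb\|$. So the isometries linked to a given $\iota$ are exactly the maps $\iota C_t+GS_t$, where $G$ is an isometry from $S_tZ_{t+1}$ into $(\operatorname{ran}\iota)^\perp$. Such maps exist, and they agree with $\iota$ on $V_t$. They form one orbit of the group of orthogonal maps that fix $\operatorname{ran}\iota$ pointwise.

Fix a sequence $(\iota^\circ_t)$ in which consecutive terms are linked. Let $O_{-1},O_0,O_1,\dots$ be independent. Here $O_{-1}$ is Haar distributed on $O(d)$, and for $t\ge0$ the matrix $O_t$ is Haar distributed on the subgroup that fixes $\operatorname{ran}\iota^\circ_t$ pointwise. Put
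$$\iota_t=O_{-1}O_0\cdots O_{t-1}\iota_t^\circ .$$
Given the past, $\iota_{t+1}$ is uniform among the isometries linked to $\iota_t$. Thus $(\iota_t)$ is a Markov chain, and its law is invariant under $O(d)$. We use two properties of this chain.

- *Forward.* Let $b\in Z_{t+1}$. Given $\iota_0,\dots,\iota_t$, the vector $\iota_{t+1}b-\iota_tC_tb$ is uniform on the sphere of radius $\|S_tb\|$ in $(\operatorname{ran}\iota_t)^\perp$.
- *Backward.* Let $a\in Z_t$. Given $\iota_{t+1},\iota_{t+2},\dots$, the vector $\iota_ta-\iota_{t+1}C_ta$ is uniform on the sphere of radius $\|S_ta\|$ in $(\operatorname{ran}\iota_{t+1})^\perp$.

The first holds by construction. For the second, the link relation places the vector on the stated sphere. By the Markov property, its conditional law depends only on $\iota_{t+1}$. By $O(d)$-invariance, this law is invariant under all orthogonal maps that fix $\operatorname{ran}\iota_{t+1}$ pointwise.

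**One pair of indices.** Fix $0<l-k\le N$ and use the notation of Lemma 2. Put
$$\xi_t=\iota_{t+1}b_{t+1}-\iota_tb_t,\qquad \zeta_t=\iota_ta_t-\iota_{t+1}a_{t+1},$$
and define $\xi'_t,\zeta'_t$ in the same way from $b'_t,a'_t$. We have
$$\tilde u_l-\tilde u_k=\iota_k(b_k-u_k)+\sum_t\xi_t,$$
and similarly for $\tilde w_l-\tilde w_k$. By the forward property, (4) and Lemma 3(ii), except with probability $4e^{-d/96}$,
$$\|\tilde u_l-\tilde u_k\|^2\ge\tfrac12\Delta^2,\qquad\|\tilde w_l-\tilde w_k\|^2\le\tfrac32\Delta'^2. \tag{9}$$

Next apply Lemma 3(ii) in reversed time to $0,\zeta_{l-1},\dots,\zeta_k$, and to the primed sequence. Here we use the backward property and the second expression in (4). The vector $\tilde u_k-\iota_ta_t=\zeta_k+\dots+\zeta_{t-1}$ is the difference of two partial sums. Hence, except with probability $4e^{-d/96}$,
$$\|\tilde u_k-\iota_ta_t\|\le3\Delta,\qquad\|\tilde w_k-\iota_ta'_t\|\le3\Delta'\qquad(k\le t\le l). \tag{10}$$

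Since $\xi'_t$ is orthogonal to $\operatorname{ran}\iota_t$,
$$\langle\tilde u_k,\tilde w_l\rangle-\langle u_k,b'_k\rangle=\sum_t\langle\tilde u_k-\iota_ta_t,\ \xi'_t\rangle .$$
The vector $\tilde u_k-\iota_ta_t$ is determined by $\iota_0,\dots,\iota_t$. Replace it by zero whenever its norm exceeds $3\Delta$. On the event (10) this changes nothing. By Lemma 3(i) with $s=1/3$, the modified sum has absolute value at most $\Delta\Delta'$, except with probability $2e^{-d/36}$. The same argument applies to $\langle\tilde w_k,\tilde u_l\rangle-\langle w_k,b_k\rangle$.

So, except with probability $12e^{-d/96}$, inequalities (9) hold and Lemma 2 gives
$$\Omega_{kl}\le\tfrac32\Delta'^2+4E^2+2\Delta\Delta'\le420E^2 .$$
With the first inequality in (9) and the first claim of Lemma 2, this implies (7) and (8).

**All pairs.** Inner products do not change under a common orthogonal map. Hence the event that (7) or (8) fails for $(k,l)$ depends only on $O_k,\dots,O_{l-1}$. It shares a variable with at most $2N^2$ other such events.

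The Lovász local lemma [26] states that finitely many events of probability at most $\pi$, each mutually independent of all but $D$ of the others, can all be avoided if $e\pi(D+1)\le1$. This condition holds here because $d\ge c\log N$. Thus any finite set of the inequalities (7) and (8) can be satisfied. They are closed conditions on $(O_t)$, which ranges over a product of compact groups. Therefore they can all be satisfied at once. ∎

### 3.3. Construction of the objective

We use the following extension theorem of Wells [27], see also Le Gruyer [28].

**Lemma 5.** *Let $M>0$, and let $(u_i,w_i,\varphi_i)$ be any family in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ such that for all $i,j$*
$$\varphi_j-\varphi_i-\tfrac12\langle w_i+w_j,u_j-u_i\rangle\le\frac M4\|u_j-u_i\|^2-\frac1{4M}\|w_j-w_i\|^2 .$$
*Then there is an $M$-smooth function $\varphi:\mathbb R^n\to\mathbb R$ with $\varphi(u_i)=\varphi_i$ and $\nabla\varphi(u_i)=w_i$ for all $i$.*

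If $\varphi_i=\frac12\langle u_i,w_i\rangle$ for all $i$, the left-hand side equals $\frac12(\langle u_i,w_j\rangle-\langle w_i,u_j\rangle)$. From now on $M=4000$. The lemma then applies to the triples $(\tilde u_t,\tilde w_t,\frac12\langle\tilde u_t,\tilde w_t\rangle)$ as soon as, for all pairs,
$$\Omega_{kl}\le2000\,\|\tilde u_l-\tilde u_k\|^2 . \tag{11}$$

**Theorem 1.** *Let $\kappa=L/\mu\ge2$, $\sigma\in(0,\frac12]$, $\delta\in(0,1]$ and $N\ge2$. Let $(x_t)$ be a finite or infinite run of a method with memory $m$ on a quadratic $F$ with spectrum in $[\mu,L]$. Assume that*
$$\|x_l-x_k\|\ge\delta\|x_k-x_*\|\qquad\text{if } m<l-k\le N, \tag{12}$$
$$F(x_l)\le\tfrac18F(x_k)\qquad\text{if } l-k>N. \tag{13}$$
*Then for every $n\ge c\,\sigma^{-1}m\log\kappa\,\log(\kappa N/\delta)$ there is a function $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient, a minimizer $\tilde x_*$ and minimal value $0$, with the following properties.*

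*(a) There is a matrix $A$ with $O(\sigma^{-1}\log\kappa)$ distinct eigenvalues, all in $[\mu,L]$, such that $(1-\sigma)A\preceq\nabla^2f\preceq(1+\sigma)A$.*

*(b) The run $(\tilde x_t)$ of the same method on $f$ produces the same record as the given run. In particular $f(\tilde x_t)=F(x_t)$. Moreover, $\|\tilde x_t-\tilde x_*\|=\|x_t-x_*\|$ for all $t$.*

Condition (13) is void for a run $x_0,\dots,x_N$.

*Proof.* **Splitting the spectrum.** Put $\eta=\sigma/M$ and $\lambda_j=\mu(1+\eta)^j$. Let $J=O(\sigma^{-1}\log\kappa)$ be the number of indices $j\ge0$ with $\lambda_j\le L$. Let $\mathcal H_j$ be the spectral subspace of $H$ for the interval $[\lambda_j,\lambda_{j+1})$. On this subspace $H=\lambda_j(I+\eta W_j)$ with $0\preceq W_j\preceq I$. Define
$$A_0=\bigoplus_j\lambda_jI,\qquad W=\bigoplus_jW_j,\qquad u_t=A_0^{1/2}(x_t-x_*),\qquad w_t=Wu_t .$$
Then
$$F(x_t)=\tfrac12\|u_t\|^2+\tfrac\eta2\langle u_t,w_t\rangle,\qquad g_t=A_0^{1/2}(u_t+\eta w_t). \tag{14}$$

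**Embedding.** Let $U_t$ be the span of $x_*$, of the $m$ vectors stored after call $t$, and of $x_s,g_s$ for $\max(0,t-m)\le s\le t$. Its dimension is at most $6m$. Let $V_t^j$ be its projection onto $\mathcal H_j$. By (14), $V_t^j$ contains the $j$-th components of $u_s$ and $w_s$ for all these $s$.

Choose $r=O(\log(\kappa N/\delta))$ so that
$$N4^{-r}\le\frac{\delta^2}{10\kappa(N+1)}.$$
Write $\mathbb R^n$ as an orthogonal sum of $J$ spaces, each large enough for Lemma 4 with $p=6m$. Apply that lemma for each $j$, and let $\iota_t$ be the direct sum of the resulting isometries. Let $A$ act as $\lambda_jI$ on the $j$-th summand. Then:

- $\iota_t$ is an isometry on a space containing $U_{t-1}+U_t$;
- $\iota_{t+1}=\iota_t$ on $\bigoplus_jV^j_t\supseteq U_t$;
- $\iota_tA_0^{1/2}=A^{1/2}\iota_t$.

Summing over $j$ shows that $\tilde u_t=\iota_tu_t$ and $\tilde w_t=\iota_tw_t$ satisfy (7) and (8).

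**Verification of (11).** Let $k<l$. There are three cases.

1. If $l-k\le m$, then $\tilde u_k=\iota_lu_k$ and $\tilde w_k=\iota_lw_k$. Since $W$ is a self-adjoint contraction, $\Omega_{kl}\le\|\tilde u_l-\tilde u_k\|^2$.
2. If $m<l-k\le N$, then (12) gives $\|u_k\|\le\sqrt\kappa\,\delta^{-1}\|u_l-u_k\|$. Hence, by (7),
$$\|u_k\|^2+\|u_l\|^2\le5\kappa\delta^{-2}\|u_l-u_k\|^2\le10\kappa\delta^{-2}(N+1)\|\tilde u_l-\tilde u_k\|^2 .$$
Now (11) follows from (8) and the choice of $r$.
3. If $l-k>N$, we use that $\frac12\|u_t\|^2\le F(x_t)\le\|u_t\|^2$. By (13), $\|u_l\|\le\frac12\|u_k\|$. Thus $\|\tilde u_l-\tilde u_k\|\ge\frac12\|u_k\|$, while $\Omega_{kl}\le\frac{13}4\|u_k\|^2$.

Inequality (11) also remains true if the triple $(0,0,0)$ is added to the family. Let $\varphi$ be the function given by Lemma 5 for the enlarged family.

**The objective.** The point $\tilde x_*=\iota_tx_*$ does not depend on $t$. Define
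$$f(x)=\tfrac12\|u\|^2+\eta\varphi(u),\qquad u=A^{1/2}(x-\tilde x_*). \tag{15}$$
Since $\eta M=\sigma$, property (a) holds. Since $\varphi(0)=0$ and $\nabla\varphi(0)=0$, the minimizer of $f$ is $\tilde x_*$ and the minimal value is $0$. Put $\tilde x_t=\iota_tx_t$. Then $A^{1/2}(\tilde x_t-\tilde x_*)=\tilde u_t$, and (14) gives
$$f(\tilde x_t)=F(x_t),\qquad\nabla f(\tilde x_t)=\iota_tg_t,\qquad\|\tilde x_t-\tilde x_*\|=\|x_t-x_*\|.$$

**The run on $f$.** We show by induction that, before call $t$, the two runs have the same record and the vectors stored in the run on $f$ are $\iota_tv_1,\dots,\iota_tv_m$. This is clear for $t=0$.

Suppose it holds for $t$. Then the method asks to minimize $f$ over $\iota_tX_t$. For every $x\in X_t$,
$$\langle\nabla f(\tilde x_t),\iota_tx-\tilde x_t\rangle=\langle g_t,x-x_t\rangle\ge0 .$$
As $f$ is strongly convex, the oracle returns $\tilde x_t$. The function value and the Gram matrix coincide with those of the original run, so the method forms the same linear combinations. In the original run these combinations lie in $U_t$, where $\iota_t=\iota_{t+1}$. This completes the induction. ∎

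## 4. Lower bounds

### 4.1. Strongly convex objectives

We apply Theorem 1 to the classical example from [3]. For $0<\mu'<L'$, let $H$ act on $\ell_2$ by
$$(Hx)_i=\frac{L'-\mu'}4\,(2x_i-x_{i-1}-x_{i+1})+\mu'x_i,\qquad i\ge1, \tag{16}$$
where the coordinate with index $0$ is taken to be zero. Its spectrum lies in $[\mu',L']$. Put
$$q'=\frac{\sqrt{L'/\mu'}-1}{\sqrt{L'/\mu'}+1},$$
and let $x_*$ be the multiple of $(q',q'^2,\dots)$ with norm $R$.

Since $(1-q')^2/q'=4\mu'/(L'-\mu')$, only the first coordinate of $Hx_*$ is nonzero. In Algorithm 1 the point $x_t$ lies in the span of $g_0,\dots,g_{t-1}$. By induction it is supported on the first $t$ coordinates, and therefore
$$\|x_t-x_*\|\ge q'^{\,t}R. \tag{17}$$

**Theorem 2.** *Let $\kappa=L/\mu\ge4$, $\sigma\in(0,\frac14]$ and $R>0$. Consider a $\theta$-descent method on $[\mu,L]$ with memory $m$, and let*
$$n\ge c\,\sigma^{-1}m\log\kappa\,\log(m\kappa/\theta).$$
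*Then there is an $L$-smooth and $\mu$-strongly convex function on $\mathbb R^n$, with property (a) of Theorem 1 and with $\|x_0-x_*\|=R$, on which*
$$\|x_t-x_*\|\ge\left(\frac{\sqrt{(1-2\sigma)\kappa}-1}{\sqrt{(1-2\sigma)\kappa}+1}\right)^{t}R\qquad\text{for all } t\ge0. \tag{18}$$

*Proof.* Run the method on the quadratic (16) with $\mu'=\mu/(1-\sigma)$ and $L'=L/(1+\sigma)$. Note that $L'/\mu'\ge(1-2\sigma)\kappa\ge2$.

Write $\|v\|_H^2=\langle Hv,v\rangle$. For $l-k\ge m$, condition (1) gives
$$\|x_l-x_k\|_H\ge\big(1-\sqrt{1-\theta}\big)\|x_k-x_*\|_H\ge\tfrac\theta2\|x_k-x_*\|_H .$$
Hence (12) holds with $\delta=\theta/(2\sqrt\kappa)$. Applying (1) repeatedly gives (13) with $N=m\lceil3/\theta\rceil$.

Theorem 1, applied with the interval $[\mu',L']$, yields an $L$-smooth and $\mu$-strongly convex function with the same distances to the minimizer. Now (18) follows from (17). ∎

**Remark 1.** The strongly convex version of AGMsDR reduces the residual at the rate $(1-\kappa^{-1/2})^k$ and has memory $3$ [1]. By Theorem 2, its iteration count is asymptotically optimal up to a constant factor among descent methods with bounded memory and $\theta=1/\kappa$. This holds already in dimension $O(\log^2\kappa)$.

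**Remark 2.** Restarted conjugate gradient methods converge superlinearly on sufficiently smooth strongly convex functions [29]. This does not contradict Theorem 2, because the function (15) need not be twice differentiable at its minimizer.

### 4.2. Convex objectives

**Theorem 3.** *Let $N\ge2$ and $L,R>0$. Consider a $\theta$-descent method on $[L/(5(N+1)^2),L]$ with memory $m$, and let*
$$n\ge c\,m\log N\,\log(mN/\theta).$$
*Then there is an $L$-smooth convex function $f$ on $\mathbb R^n$, with a unique minimizer and with $\|x_0-x_*\|=R$, such that*
$$\min_{t\le N}f(x_t)-f(x_*)\ge\frac{LR^2}{64(N+1)^2}. \tag{19}$$

*Proof.* Apply Theorem 2 with $\sigma=1/40$ and $\mu=0.95L/(2N+1)^2$. The ratio in (18) equals $N/(N+1)$, so $\|x_t-x_*\|\ge R/e$ for $t\le N$. By strong convexity, the residual is at least $\mu R^2/(2e^2)$. This exceeds the right-hand side of (19). ∎

### 4.3. Oracle accuracy and methods without descent

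We call an oracle *$\delta$-inexact* if, at call $t$, it returns a point $x_t\in X_t$, a number $f_t$ and a vector $g_t$ such that
$$|f_t-f(x_t)|\le\delta\,(f(x_t)-f(x_*)),\qquad\|g_t-\nabla f(x_t)\|\le\delta\,\|\nabla f(x_t)\|,$$
and $\langle g_t,x-x_t\rangle\ge0$ for all $x\in X_t$. The errors are chosen adversarially and may differ between repeated calls.

The next theorem applies to every instance of Algorithm 1. Examples are Barzilai–Borwein steps, Anderson acceleration with a finite window, and L-BFGS with any coordinate-free line search.

**Theorem 4.** *Let $\kappa=L/\mu\ge4$, $\sigma\in(0,\frac14]$, $\delta\in(0,1)$, $N\ge2$ and $R>0$. Consider any method with memory $m$, and let $n\ge c\,\sigma^{-1}m\log\kappa\,\log(\kappa N/\delta)$. Then there are an $L$-smooth, $\mu$-strongly convex function on $\mathbb R^n$ with $\|x_0-x_*\|=R$ and a $\delta$-inexact oracle for which (18) holds for all $t\le N$. Consequently, with a $\delta$-inexact oracle, (19) holds in dimension $n\ge c\,m\log N\log(N/\delta)$.*

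*Proof.* Take the run $x_0,\dots,x_N$ on the quadratic used in the proof of Theorem 2. Embed it as in the proof of Theorem 1, but choose $r$ so that $\varepsilon:=\sqrt N\,2^{-r}\le\delta/(c\sqrt\kappa)$.

Go through the indices in increasing order. Keep $t$ unless some earlier kept index $k$ satisfies
$$\|\tilde u_t-\tilde u_k\|^2\le\varepsilon^2\big(\|u_k\|^2+\|u_t\|^2\big). \tag{20}$$
By (8), any two kept indices satisfy (11). Let $\varphi$ interpolate the kept triples and $(0,0,0)$, and define $f$ by (15). The oracle answers call $t$ with $\tilde x_t$, $F(x_t)$ and $\iota_tg_t$. As before, the method then follows the embedded run, so its distances to the minimizer satisfy (17).

It remains to bound the errors. For a kept index the answer is exact. Otherwise (20) holds for some kept $k$, and this implies $\|u_k\|\le2\|u_t\|$. By (20) and (8), both $\|\tilde u_t-\tilde u_k\|$ and $\|\tilde w_t-\tilde w_k\|$ are $O(\varepsilon\|u_t\|)$. Since $\varphi$ is $M$-smooth,
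$$\|\nabla\varphi(\tilde u_t)-\tilde w_t\|=O(\varepsilon\|u_t\|),\qquad\big|\varphi(\tilde u_t)-\tfrac12\langle\tilde u_t,\tilde w_t\rangle\big|=O(\varepsilon\|u_t\|^2).$$
So the gradient error is $O(\varepsilon\sqrt L\|u_t\|)$ and the value error is $O(\varepsilon\|u_t\|^2)$. On the other hand, $\|\nabla f(\tilde x_t)\|\ge\frac12\sqrt\mu\,\|u_t\|$ and $f(\tilde x_t)\ge\frac14\|u_t\|^2$. Both relative errors are therefore at most $\delta$.

The last claim follows as in Theorem 3. ∎

**Remark 3.** With an exact oracle, Theorem 1 needs some condition such as (12). A method with memory $3$ can run gradient descent from $x_0$ many times and so record the Gram matrix of its first $n+1$ gradients. For the quadratic (16) this matrix is nonsingular, which is impossible in $\mathbb R^n$. Such recomputation is also used by the memory-constrained algorithms of [19]. We do not know whether Theorems 2 and 3 remain true without the descent condition, or whether two logarithmic factors are needed in the dimension.

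## 5. Application to objectives with a given curvature bound

Let $Q\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $\mathcal F(Q,R)$ be the class of convex functions with Lipschitz gradient and bounded level sets such that $\nabla^2f\preceq Q$ and $\|x_0-x_*\|\le R$. Generalized linear models with smooth losses, the main example in [1], have a curvature bound of this kind, given by the Gram matrix of the data. Our methods access $f$ only through Algorithm 1, and not through products with the data matrix.

For the upper bound we use the following parameter-free variant of sequential subspace optimization [5].

> **Algorithm 2.** Relaxation over blocks of $s$ gradients
>
> 1. Set $x_0=y_0=0$.
> 2. **for** $k\ge0$ **do**
> 3. Compute $g_k=\nabla f(x_k)$ and stop if $g_k=0$. Put $\hat g_k=g_k/\|g_k\|$ and $y_{k+1}=y_k+\hat g_k$.
> 4. Let $x_{k+1}$ minimize $f$ over the span of $x_k$, $y_{k+1}$ and the vectors $\hat g_i$ with $s\lfloor k/s\rfloor\le i\le k$.
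> 5. **end for**

This method has memory $s+2$ and satisfies (1) with $\theta=\mu/L$ on every interval $[\mu,L]$. Its analysis combines the classical orthogonality argument [2, 5] with a determinant bound of the kind used by Kaporin [30] for conjugate gradients.

**Theorem 5.** *(a) If $f\in\mathcal F(Q,R)$, $s\le n$ and $N$ is a multiple of $s$, then Algorithm 2 either stops earlier at a minimizer or satisfies*
$$f(x_N)-f(x_*)\le\frac{2(\lambda_1\cdots\lambda_s)^{1/s}R^2}{N^2}.$$

*(b) Let $N\ge2$, $m\le N$ and $n\ge n_0:=\lceil c\,m\log^2N\rceil$. Consider a method with memory $m$ that satisfies (1) with $\theta=\mu/L$ on every interval $[\mu,L]$. Then there is $f\in\mathcal F(Q,R)$ such that*
$$\min_{t\le N}f(x_t)-f(x_*)\ge\frac{\lambda_{n_0}R^2}{64(N+1)^2}.$$

*Proof.* (a) Put $\varepsilon_k=f(x_k)-f(x_*)$. We may assume that $\varepsilon_N>0$. Let $\rho_k=\varepsilon_k/\|g_k\|$.

By the optimality condition in step 4, $g_k$ is orthogonal to $x_k$, to $y_k$ and to the earlier gradients of its block. Hence $\|y_N\|^2=N$. By convexity, $\varepsilon_k\le-\langle g_k,x_*\rangle$. Therefore
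$$\sum_{k<N}\rho_k\le-\langle y_N,x_*\rangle\le R\sqrt N .$$

Let $Q_k$ be the matrix with entries $\langle Q\hat g_i,\hat g_j\rangle$ for $s\lfloor k/s\rfloor\le i,j\le k$. Let $1/\pi_k$ be the last diagonal entry of $Q_k^{-1}$. Thus $\pi_k$ is the ratio of $\det Q_k$ to its leading minor of order one less. The product of the $\pi_k$ over a block is the determinant of a compression of $Q$ to $s$ dimensions, so it is at most $\lambda_1\cdots\lambda_s$.

Minimize the upper bound $f(x_k)+\langle g_k,h\rangle+\frac12\langle Qh,h\rangle$ over the span of these $\hat g_i$. This gives $\varepsilon_k-\varepsilon_{k+1}\ge\|g_k\|^2/(2\pi_k)$, and so
$$\frac1{\varepsilon_{k+1}}-\frac1{\varepsilon_k}\ge\frac1{2\pi_k\rho_k^2}.$$
Summing, and applying the inequality of arithmetic and geometric means twice, we obtain
$$\frac1{\varepsilon_N}\ge\frac N2\Big(\prod_{k<N}\pi_k\Big)^{-1/N}\Big(\frac1N\sum_{k<N}\rho_k\Big)^{-2}\ge\frac{N^2}{2(\lambda_1\cdots\lambda_s)^{1/s}R^2}.$$

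(b) Place the function of Theorem 3, with $L=\lambda_{n_0}$, on the span of the first $n_0$ eigenvectors of $Q$. Add $\frac{\lambda_n}2\|x\|^2$ on the orthogonal complement. The sum belongs to $\mathcal F(Q,R)$, and the run never leaves the first subspace. ∎

For $\lambda_i=i^{-\alpha}$ with fixed $\alpha>0$, we have $(\lambda_1\cdots\lambda_s)^{1/s}\le(e/s)^\alpha$. Let $3\le m\le N$ and $n\ge n_0$. Take $s=m-2$ in part (a), and use monotonicity when $s$ does not divide $N$. The best worst-case residual of the methods in part (b) then lies between constant multiples of
$$\frac{R^2}{(m\log^2N)^{\alpha}N^2}\qquad\text{and}\qquad\frac{R^2}{m^{\alpha}N^2}.$$
With memory of order $N$ this is the rate $N^{-2-\alpha}$, which conjugate gradients achieve on quadratics with three vectors. On the whole class $\mathcal F(Q,R)$, a coordinate-free descent method with bounded memory improves on $N^{-2}$ by at most a power of $\log N$.
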